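\documentclass{siamart250211}
\usepackage{amssymb,amsfonts}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\EI}{E_{\alpha,\mathbb{I}}}

\title{A Short Convergence Proof for Total Scaled-Gradient Variation
Minimization via Comparison with a Semialgebraic Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Total scaled-gradient variation (TSGV) is a nonconvex regularizer for images
with edges and corners. Su, Wu, Chang, and Liu minimize a penalized bilinear
form of the TSGV energy by an alternating scheme with a
majorization--minimization step. They use Kurdyka--\L ojasiewicz (KL) theory to
show that the iterates have finite length and tend to a critical point. We prove
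the same theorem, for both the cone and the hemisphere constraint, without any
KL or \L ojasiewicz inequality. On each energy level we select a point that is
closest to being stationary. Each step of the algorithm is then at most half the
preceding step plus a fixed multiple of the distance between two selected
points, and counting roots of polynomials shows that these distances are
summable. Beyond elementary analysis, the proof uses only the
Tarski--Seidenberg theorem.
\end{abstract}

\begin{keywords}
total scaled-gradient variation, majorization-minimization, global convergence,
finite length, semialgebraic set, talweg
\end{keywords}

\begin{AMS}
65K10, 90C26, 14P10, 94A08
\end{AMS}

\section{Introduction}

Regularizers of higher order are used in image restoration to remove noise
without creating staircases or rounding corners. Several of them are instances
of the total scaled-gradient variation (TSGV) model \cite{wu2024}, which
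recovers an image $u$ from an observation $f$ by solving
\begin{equation}\label{TSGV}
\min_u \int_\Omega \|\nabla(\psi(|\nabla u|)\nabla u)\|_{\mathrm F}
\,\mathrm{d}x\,\mathrm{d}y
+\frac{\lambda}{2}\int_\Omega (u-f)^2\,\mathrm{d}x\,\mathrm{d}y .
\end{equation}
For $\psi(s)=(\beta^j+s^j)^{-1/j}$ with $\beta>0$ and $j\in\{1,2\}$, Su, Wu,
Chang, and Liu \cite{su2026} rewrite \eqref{TSGV} with a bilinear constraint,
penalize that constraint, and apply a majorization-minimization alternating
minimization method (MMAMM). Their main theorem says that the iterates have
finite length and converge to a critical point of the penalized energy. The
purpose of this paper is to give a simpler proof of that theorem.

The analysis in \cite[section~5]{su2026} establishes Lipschitz bounds,
sufficient decrease, boundedness, and a subgradient estimate. For the passage
from these estimates to finite length, it refers to the Kurdyka--\L ojasiewicz
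(KL) arguments of \cite{bolte2014,liu2024}; see also \cite{attouch2013}. The
subsequent work \cite{su2026gauss} treats a related model in the same way. Most
of the difficulty lies in this passage. One needs the KL inequality for
nonsmooth semialgebraic functions \cite{bolte2007}, a version of it that is
uniform near the set of cluster points, and a summation argument with a concave
desingularizing function. The most economical treatment we know is that of Lewis
and Tian \cite{lewis2023}, who replace subgradients by metric slopes. It still
constructs a desingularizing function from a smooth curve selection, reaches the
nonsmooth case by stratification, and then makes the inequality uniform over the
cluster set.

We avoid these steps by comparing the iterates directly with a curve. The curve
is a variant of the \emph{talweg}, which picks on each level set a point where
the function is least steep. This idea is not ours. It underlies Kurdyka's proof
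of the KL inequality \cite{kurdyka1998}, and D'Acunto and Kurdyka
\cite{dacunto2021} use it to bound the length of continuous gradient
trajectories. Bolte, Daniilidis, Ley, and Mazet \cite{bolte2010} characterize
the KL inequality by talwegs of finite length, and in the convex case relate
these to discrete gradient sequences. Our change is to measure steepness by an
inequality between function values that holds at all distances in a sublevel
set. Such an inequality can be applied to two points of the talweg itself, so
the talweg need not be differentiated, or even be continuous. We have not found
this discrete comparison in the literature.

The proof is simpler than the KL proofs in three respects.
\begin{itemize}
\item Finite length follows from one chain of inequalities, \eqref{key} below.
There is no desingularizing function, no stratification, and no analysis of
cluster points.
\item One application of the mean value inequality, to all three blocks at once,
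replaces the blockwise Lipschitz and subgradient estimates. It also gives
criticality of the limit, with no subdifferential calculus.
\item The only theorem quoted is that of Tarski and Seidenberg. The KL proofs
need it too, already to verify that the energy is semialgebraic.
\end{itemize}

Section~\ref{sec:model} recalls the discrete model, and section~\ref{sec:MMAMM}
recalls the algorithm. Section~\ref{sec:convergence} contains the whole proof,
ending with Theorem~\ref{thm:main}. Section~\ref{sec:conclusion} records which
features of the model were used.

\section{Bilinear form of the TSGV-based model}\label{sec:model}

The decomposition of \cite{su2026} writes $(\nabla u,\beta)=q\vec n$ with
$q=1/\psi(|\nabla u|)\ge\beta$. The vector $\vec n$ then lies in the compact set
\[
\mathcal S_j=\{v\in\R^3:\ (v_1^2+v_2^2)^{j/2}+v_3^j=1,\ v_3\ge0\},
\]
a cone for $j=1$ and a hemisphere for $j=2$. Since $s^2+(1-s)^2\ge\frac12$, in
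both cases
\begin{equation}\label{norm}
\|v\|^2\ge\tfrac12\qquad\text{for } v\in\mathcal S_j .
\end{equation}
Here and below all norms are Euclidean.

Consider a grid of $m=N^2$ pixels, and let $\bD_i:\R^m\to\R^2$ give the two
periodic forward differences at pixel $i$. The unknown is
$\bz=(\bu,\bn,\bq)\in\R^{5m}$, where $\bn=(\bn_1,\bn_2,\bn_3)$ has the value
$[\bn]_i\in\R^3$ at pixel $i$. Given $\mathbf f\in\R^m$ and
$\lambda,\alpha,\beta,\epsilon>0$, put
\begin{align*}
\phi(\bn)&=\sum_{i=1}^m\sqrt{\|\bD_i\bn_1\|^2+\|\bD_i\bn_2\|^2+\epsilon},\\
h(\bu,\bn,\bq)&=\frac\lambda2\|\bu-\mathbf f\|^2
+\frac\alpha2\sum_{i=1}^m\big\|(\bD_i\bu,\beta)-q_i[\bn]_i\big\|^2 .
\end{align*}
The function $E=\phi+h$ is $C^\infty$ on $\R^{5m}$. The penalized energy $\EI$
of \cite{su2026} equals $E$ on the closed set
\[
X=\R^m\times\mathcal S_j^m\times[\beta,\infty)^m
\]
and equals $+\infty$ elsewhere.

A point $\bz^*\in X$ is \emph{critical} if $0$ belongs to the limiting
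subdifferential of $\EI$ at $\bz^*$. We shall prove the stronger property that,
for some constant $C$,
\begin{equation}\label{critical}
\EI(\by)\ge\EI(\bz^*)-C\|\by-\bz^*\|^2\qquad\text{for all }\by\in\R^{5m}.
\end{equation}
By definition, \eqref{critical} makes $0$ a Fr\'echet subgradient, and hence a
limiting one.

\section{The MMAMM iteration}\label{sec:MMAMM}

\subsection{The surrogate for the $\bn$-subproblem}
Let $L_\phi$ be a Lipschitz constant of $\nabla\phi$. The value $8/\sqrt\epsilon$
is admissible, because the Hessian of $g\mapsto\sqrt{\|g\|^2+\epsilon}$ has norm
at most $1/\sqrt\epsilon$ and $\sum_i\|\bD_i\bu\|^2\le8\|\bu\|^2$. As in
\cite{su2026}, fix $\mu>L_\phi$. For $\bz=(\bu,\bn,\bq)$ define
\[
Q(\bn'\mid\bz)=h(\bu,\bn',\bq)+\phi(\bn)+\langle\nabla\phi(\bn),\bn'-\bn\rangle
+\frac\mu2\|\bn'-\bn\|^2 .
\]
On $\mathcal S_j^m$ this is the surrogate of \cite{su2026}, up to a term
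independent of $\bn'$. The definition gives
\begin{equation}\label{tangent}
Q(\bn\mid\bz)=E(\bz),\qquad
\nabla_{\bn'}Q(\bn'\mid\bz)\big|_{\bn'=\bn}=\nabla_{\bn}E(\bz),
\end{equation}
and Taylor's inequality for $\phi$ gives
\begin{equation}\label{major}
Q(\bn'\mid\bz)\ge E(\bu,\bn',\bq)+\frac{\mu-L_\phi}{2}\|\bn'-\bn\|^2 .
\end{equation}

\subsection{The three updates}
Starting from $\bz^0\in X$, MMAMM produces $\bz^k=(\bu^k,\bn^k,\bq^k)\in X$ by
\begin{equation}\label{MMAMM}
\left\{
\begin{aligned}
\bu^{k+1}&=\operatorname*{arg\,min}_{\bu\in\R^m}\ E(\bu,\bn^k,\bq^k),\\
\bn^{k+1}&\in\operatorname*{arg\,min}_{\bn\in\mathcal S_j^m}\
Q(\bn\mid\bu^{k+1},\bn^k,\bq^k),\\
\bq^{k+1}&=\operatorname*{arg\,min}_{\bq\in[\beta,\infty)^m}\
E(\bu^{k+1},\bn^{k+1},\bq).
\end{aligned}
\right.
\end{equation}
The first objective is strongly convex with modulus $\lambda$. By \eqref{norm},
the third is strongly convex with modulus $\alpha/2$. The second is continuous
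on a compact set. Thus all three minima are attained. Explicit minimizers are
derived in \cite{su2026}, but we do not need them. We allow any choice of
minimizer in the second line and any starting point in $X$, which covers the
choices made there.

\section{Convergence analysis}\label{sec:convergence}

Fix a sequence satisfying \eqref{MMAMM}, and write
\[
e_k=E(\bz^k),\qquad d_k=\|\bz^{k+1}-\bz^k\|,\qquad
K=\{\bz\in X:\ E(\bz)\le e_0\}.
\]
We start with the usual descent estimate, which also appears in
\cite{liu2024,su2026}.

\begin{lemma}\label{lem:descent}
With $a=\min\{\lambda/2,(\mu-L_\phi)/2,\alpha/4\}>0$, we have
\begin{equation}\label{descent}
a\,d_k^2\le e_k-e_{k+1}\qquad\text{for all }k\ge0 .
\end{equation}
The set $K$ contains every iterate and is compact.
\end{lemma}

\begin{proof}
On a convex set, a strongly convex function with modulus $\sigma$ exceeds its
minimum by at least $\sigma/2$ times the squared distance to the minimizer. So
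the first and third updates lower $E$ by at least
$\frac\lambda2\|\bu^{k+1}-\bu^k\|^2$ and $\frac\alpha4\|\bq^{k+1}-\bq^k\|^2$. In
the second update, the value of the surrogate at $\bn^{k+1}$ is at most its
value at $\bn^k$. By \eqref{tangent} and \eqref{major}, this update lowers $E$
by at least $\frac{\mu-L_\phi}2\|\bn^{k+1}-\bn^k\|^2$. Adding the three
decreases gives \eqref{descent}, and hence $\bz^k\in K$.

The set $K$ is closed, and $\bn$ is bounded on it. All terms of $E$ are
nonnegative, so each is at most $e_0$ on $K$. The fidelity term bounds $\bu$,
the penalty term then bounds each $q_i[\bn]_i$, and \eqref{norm} bounds $q_i$.
\end{proof}

The second lemma says that a short step ends at a nearly stationary point. Its
proof treats a whole sweep as the minimization of one model that agrees with $E$
to first order, in the spirit of the surrogates of \cite{mairal2013}.

\begin{lemma}\label{lem:comparison}
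There is a constant $C>0$ such that, for all $k\ge0$ and $\by\in K$,
\begin{equation}\label{comparison}
E(\bz^{k+1})-E(\by)\le C\|\by-\bz^{k+1}\|\,\big(d_k+\|\by-\bz^{k+1}\|\big).
\end{equation}
\end{lemma}

\begin{proof}
For $\by=(\bu',\bn',\bq')$, $\bz=(\bu,\bn,\bq)$, and
$\bz^+=(\bu^+,\bn^+,\bq^+)$ in $\R^{5m}$, let
\[
R(\by,\bz,\bz^+)=E(\bu',\bn,\bq)+Q(\bn'\mid\bu^+,\bn,\bq)
+E(\bu^+,\bn^+,\bq')-E(\by),
\]
and put $R_k=R(\cdot,\bz^k,\bz^{k+1})$. Then $E+R_k$ is the sum of the three
objectives in \eqref{MMAMM}, each in its own variable. So $\bz^{k+1}$ minimizes
$E+R_k$ over the product set $X$, that is,
\begin{equation}\label{minimal}
E(\bz^{k+1})-E(\by)\le R_k(\by)-R_k(\bz^{k+1})\qquad\text{for }\by\in X .
\end{equation}
The function $R$ is $C^\infty$, and \eqref{tangent} gives
$\nabla_{\by}R(\bx,\bx,\bx)=0$ for every $\bx$. Let $B$ be a closed ball
containing $K$, and let $C>0$ be a Lipschitz constant of $\nabla_{\by}R$ on
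$B\times B\times B$. Comparison with the point $(\bz^{k+1},\bz^{k+1},\bz^{k+1})$
yields
\[
\|\nabla R_k(\bx)\|\le C\big(d_k+\|\bx-\bz^{k+1}\|\big)
\qquad\text{for }\bx\in B .
\]
Now apply the mean value inequality to the right-hand side of \eqref{minimal},
along the segment from $\bz^{k+1}$ to $\by$.
\end{proof}

Next we recall the algebraic input. A subset of $\R^p$ is \emph{semialgebraic}
if it is a finite Boolean combination of sets $\{P>0\}$ with $P$ a real
polynomial. A map is semialgebraic if its graph is. The Tarski--Seidenberg
theorem \cite[section~2.2]{bochnak1998} states:
\begin{quote}
A set is semialgebraic if it is defined by a finite formula built from
membership in semialgebraic sets, Boolean connectives, and quantifiers over real
variables.
\end{quote}
Since $s=\sqrt t$ means $s\ge0$ and $s^2=t$, it follows that $X$, $E$, and $K$
are semialgebraic.

The following fact is classical. We prove it by Banach's method of counting
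level crossings \cite{banach1925}.

\begin{lemma}\label{lem:variation}
Let $T\subset\R$, and let $\gamma:T\to\R^p$ be bounded and semialgebraic. There
is $V<\infty$ such that every sequence $t_1\ge t_2\ge\cdots$ in $T$ satisfies
\[
\sum_{k\ge1}\|\gamma(t_{k+1})-\gamma(t_k)\|\le V .
\]
\end{lemma}

\begin{proof}
It suffices to treat one coordinate $g:T\to[-M,M]$ of $\gamma$. The set
$\{(t,s):t\in T,\ g(t)>s\}$ is semialgebraic. Its characteristic function $\chi$
is therefore determined by the signs of finitely many nonzero polynomials in
$(t,s)$. Let $\nu$ be the sum of their degrees.

Fix $s$. Those polynomials that do not vanish identically in $t$ have at most
$\nu$ roots altogether. These roots divide $\R$ into at most $2\nu+1$ points and
open intervals, on each of which $\chi(\cdot,s)$ is constant. A monotone
sequence moves from one piece to another at most $2\nu$ times. Consequently,
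\[
\sum_{k\ge1}|g(t_{k+1})-g(t_k)|
=\int_{-M}^{M}\sum_{k\ge1}|\chi(t_{k+1},s)-\chi(t_k,s)|\,\mathrm{d}s
\le4\nu M .
\]
\end{proof}

We can now prove the convergence theorem of \cite{su2026}.

\begin{theorem}\label{thm:main}
Let $j\in\{1,2\}$, $\mathbf f\in\R^m$, $\lambda,\alpha,\beta,\epsilon>0$, and
$\mu>L_\phi$. Every sequence $\bz^k=(\bu^k,\bn^k,\bq^k)$ generated by
\eqref{MMAMM} from a point $\bz^0\in X$ has the following properties.
\begin{enumerate}
\item Its length is finite: $\sum_{k=0}^{\infty}\|\bz^{k+1}-\bz^k\|<\infty$.
\item It converges to a critical point of $\EI$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The comparison curve.} With $C$ as in Lemma~\ref{lem:comparison}, let
$\Gamma$ be the set of pairs $(r,\bx)\in[0,\operatorname{diam}K]\times K$ such
that
\begin{equation}\label{Gamma}
E(\bx)-E(\by)\le C\|\by-\bx\|\,\big(r+\|\by-\bx\|\big)
\qquad\text{for all }\by\in K .
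\end{equation}
Each $\by$ imposes a closed condition, so $\Gamma$ is compact. Put
\[
\Gamma_t=\{(r,\bx)\in\Gamma:\ E(\bx)=t\},\qquad
T=\{t\in\R:\ \Gamma_t\ne\emptyset\}.
\]
For $t\in T$, let $(\rho(t),\gamma(t))$ be the lexicographically least element
of the compact set $\Gamma_t$: minimize $r$ first, and then the coordinates of
$\bx$ in turn. Membership in $\Gamma_t$ and lexicographic minimality are
expressed by formulas in $(t,r,\bx)$ of the kind allowed in the
Tarski--Seidenberg theorem. Hence $\gamma:T\to K$ is semialgebraic and bounded,
and $E(\gamma(t))=t$.

\emph{Finite length.} For $k\ge1$, Lemma~\ref{lem:comparison} says that
$(d_{k-1},\bz^k)\in\Gamma_{e_k}$. Thus $e_k\in T$ and $\rho(e_k)\le d_{k-1}$.
Set
\[
\ell_k=\|\gamma(e_{k+1})-\gamma(e_k)\| .
\]
The energies $e_k$ are nonincreasing, so $\sum_{k\ge1}\ell_k\le V<\infty$ by
Lemma~\ref{lem:variation}. Use \eqref{descent}, and then \eqref{Gamma} with
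$(r,\bx)=(\rho(e_k),\gamma(e_k))$ and $\by=\gamma(e_{k+1})$:
\begin{equation}\label{key}
a\,d_k^2\le e_k-e_{k+1}=E(\gamma(e_k))-E(\gamma(e_{k+1}))
\le C\ell_k\,(d_{k-1}+\ell_k).
\end{equation}
With $\kappa=\max\{1,C/a\}$, this gives
$d_k^2\le\kappa\ell_kd_{k-1}+\kappa^2\ell_k^2
\le(\frac12d_{k-1}+\kappa\ell_k)^2$, and so
\[
d_k\le\tfrac12d_{k-1}+\kappa\ell_k .
\]
We sum this recursion as in \cite{attouch2013,bolte2014}. Written as
$d_k\le d_{k-1}-d_k+2\kappa\ell_k$, it telescopes to
\begin{equation}\label{length}
\sum_{k\ge1}d_k\le d_0+2\kappa V<\infty .
\end{equation}

\emph{Criticality.} By \eqref{length}, $d_k\to0$ and $\bz^k$ converges to some
$\bz^*\in K$. Letting $k\to\infty$ in \eqref{comparison} proves \eqref{critical}
for $\by\in K$. For $\by\notin K$ we have $\EI(\by)>e_0\ge\EI(\bz^*)$, so
\eqref{critical} holds there too. Hence $\bz^*$ is critical.
\end{proof}

\begin{remark}
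The point $\gamma(e_k)$ need not be near $\bz^k$. The proof uses only that it
has the same energy and is at least as stationary in the sense of \eqref{Gamma}.
Moreover, $C$ and $\gamma$ depend only on the data, the parameters, and $K$. So
every run of MMAMM that starts in $K$ has length at most
$2\operatorname{diam}K+2\kappa V$, however ties in the $\bn$-update are broken.
For the gradient method, Josz \cite{josz2023} obtained uniform length bounds of
this kind from a uniform KL inequality.
\end{remark}

\section{Conclusions}\label{sec:conclusion}

We have proved the convergence theorem for MMAMM under its original hypotheses,
by bounding the steps of the algorithm in terms of the chords of one
semialgebraic curve. The cone and the hemisphere were treated together, and the
apex and the rim needed no attention. Indeed, we used only that $\mathcal S_j$
is compact, semialgebraic, and bounded away from the origin. The proof of
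Theorem~\ref{thm:main} sees the algorithm only through \eqref{descent} and
\eqref{comparison}. It therefore applies to any method that satisfies these two
inequalities for a continuous semialgebraic energy on a compact semialgebraic
sublevel set.

\end{document}
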